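# Optimal Recovery in $L_p$ Sobolev Classes: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klemelä studied the minimax error of recovering a partial derivative at a point from a noisy Riesz transform over an $L_p$ Sobolev class. He proved explicit upper and lower bounds for $p>1$ and an exact formula for $p=1$. We obtain both theorems by substitution into one chain of inequalities. To prove the chain we choose the noise level and the radius of the class to suit the kernel or the test function, so that no bandwidth is optimized and no equations for scale parameters are solved. The same chain gives the exact error for every $p\ge1$, because the distribution function of the optimal multiplier is a multiple of a Beta density.

**Mathematics Subject Classifications:** 62G07, 41A65

**Key Words:** Carlson–Levin inequality, minimax risk, optimal kernels, renormalization, Riesz transform.

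**Short title:** A Short Proof for Optimal Recovery

## 1 Introduction

Suppose that the Riesz transform of a function is known up to an error $\epsilon$ in $L_2$, and that a weighted $L_p$ norm of the Fourier transform of the function is at most $L$. The optimal recovery problem asks how accurately these data determine a partial derivative at the origin. Three lines of earlier work bear on this question.

1. **Recovery in Sobolev classes.** The solution for $p=2$ goes back to Taikov (1969) and was given in the present generality by Klemelä and Tsybakov (2004). Klemelä (n.d., Theorems 1 and 2) proved two-sided bounds for all $p>1$. By a separate calculation he found the exact error for $p=1$, for function values and for univariate derivatives of even order.

2. **Renormalization.** Donoho and Low (1992) used dilations to derive optimal rates and optimal kernels for linear functionals.

3. **Inequalities of Carlson type.** In the frequency domain the problem leads to a multiplicative inequality between three weighted norms. Its best constant is due to Levin (1948) in one dimension, and to Barza, Burenkov, Pečarić and Persson (1998) for homogeneous weights in $\mathbf R^d$. Osipenko (2016, 2024) obtained such constants, together with optimal recovery methods, by Lagrange multipliers. Pagliarin and Simonov (2026) treat related inequalities by an entropy method.

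We give a short proof of Klemelä's main result, his Theorem 1, with his constants and his kernel. His proof fits a kernel and a test function to the given pair $(\epsilon,L)$. We fit $(\epsilon,L)$ to these objects instead, using one pair for the upper bound and another for the lower bound. The upper bound then reduces to the identity $\kappa+(1-\kappa)=1$, and the test function needs no scaling.

The kernel, the test function and the use of Hölder's inequality come from Klemelä's paper. The invariance under dilations is that of Donoho and Low. Testing an algorithm on zero data is classical, see Micchelli and Rivlin (1977).

A second substitution gives the exact error for all $p\ge1$, which includes Klemelä's Theorem 2. The constant and the equation for the optimal multiplier are not new: up to notation they are special cases of Osipenko (2024, Theorems 4 and 5). Our contribution to this part is a short derivation from level sets.

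Section 2 states the two theorems, Section 3 proves them, and Section 4 compares the proofs with the earlier ones.

## 2 Results

### 2.1 The setting

**The functional.** Let $\widehat f(\omega)=(2\pi)^{-d}\int f(x)e^{-ix^T\omega}dx$. For a fixed multi-index $\alpha$ of order $r\ge0$ we wish to recover
$$f^{(\alpha)}(0)=\int_{\mathbf R^d}(i\omega)^\alpha\widehat f(\omega)\,d\omega .$$

**Smoothness condition.** Let $1\le p<\infty$, $1/p+1/p'=1$ and $\beta>r+d/2$. Put
$$\rho_{\beta,p}^p(f)=(2\pi)^d\int_{\mathbf R^d}\|\omega\|^q|\widehat f(\omega)|^p\,d\omega,\qquad q=p(\beta+d/2)-d .$$

**Riesz transform.** For $0\le\gamma<d$ the transform $R_\gamma$ is given by $(R_\gamma f)^\wedge(\omega)=\|\omega\|^{-\gamma}\widehat f(\omega)$. The functions $f,g$ below belong to $L_1(\mathbf R^d)$ and have Riesz transforms in $L_2(\mathbf R^d)$, so that every $L_2$ kernel can be applied to the data.

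**Optimal recovery.** Given $\epsilon,L>0$, call the pair $(f,g)$ *admissible* if $\rho_{\beta,p}(f)\le L$ and $\|R_\gamma(f-g)\|_2\le\epsilon$. The error of a kernel and the minimax risk are
$$e(K)=\sup_{(f,g)\text{ admissible}}\left|\int_{\mathbf R^d}K\,R_\gamma g-f^{(\alpha)}(0)\right|,\qquad R_\epsilon=\inf_{K\in L_2}e(K). \tag{1}$$
The exponent of the rate is
$$\kappa=\frac{\beta-r-d/2}{\beta+\gamma}\in(0,1).$$

**Kernels and notation.** An even multiplier $m:\mathbf R^d\to[0,1]$ and a bandwidth $\delta>0$ define a kernel by
$$\widehat K_{m,\delta}(\omega)=(2\pi)^{-d}(-i\omega)^\alpha\|\omega\|^\gamma m(\delta\omega). \tag{2}$$
We write $B$ for the Beta function and $\mu_k=\int_{S_d}|\xi^\alpha|^k\,d\mu(\xi)$. Here $\mu$ is the surface measure on the unit sphere $S_d$ of $\mathbf R^d$; on $S_1=\{-1,1\}$ it is the counting measure.

### 2.2 Bounds when $p>1$

Let $s=q+2\gamma$. All constants are expressed through
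$$M(k,l,j)=\frac{\mu_k}{s}\,B(j-y,\,y),\qquad y=\frac{kr+l+d}{s},$$
which is defined when $0<y<j$.

**Constant for the upper bound.** Put
$$I_1=(2\pi)^{d(1-p')}M(p',\,q+2p'\gamma,\,p'),\qquad I_2=(2\pi)^{-d}M(2,\,2\gamma,\,2),$$
$$C_{\beta,p}=\left(\frac{I_2^{1/2}}{\kappa}\right)^{\kappa}\left(\frac{I_1^{1/p'}}{1-\kappa}\right)^{1-\kappa}.$$
Given $\beta>r+d/2$, these quantities are defined exactly when
$$\beta>\frac{r-\gamma}{p}+d\left(\frac3{2p}-\frac12\right). \tag{3}$$

**Constant for the lower bound.** Put
$$\begin{aligned}
I_3&=(2\pi)^{d(1-p')}M(p,\,q+pp'\gamma,\,p'),\\
I_4&=(2\pi)^{d(3-2p')}M\big(2,\,2(p'-1)\gamma,\,2(p'-1)\big),\\
I_5&=(2\pi)^{d(1-p')}M(2,\,p'\gamma,\,p'-1),\\
c_{\beta,p}&=I_5\,I_4^{-\kappa/2}I_3^{-(1-\kappa)/p}.
\end{aligned}$$
Given $\beta>r+d/2$, these quantities are defined exactly when
$$\beta>\frac d2+\max\left\{(p-1)r+(p-2)\gamma,\ \frac{2(p-1)r+(p-2)\gamma}{p}\right\}. \tag{4}$$

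**Kernel function.** The multiplier and the bandwidth are
$$T(\omega)=\frac1{1+\|\omega\|^s},\qquad \delta_1=\left(\frac{(1-\kappa)\,\epsilon\,I_2^{1/2}}{\kappa\,L\,I_1^{1/p'}}\right)^{1/(\beta+\gamma)}.$$

**The result.**

**Theorem 1 (Klemelä).** *Let $p>1$, $\beta>r+d/2$ and $\epsilon,L>0$. Under (3),*
$$R_\epsilon\le e(K_{T,\delta_1})\le C_{\beta,p}\,\epsilon^\kappa L^{1-\kappa}.$$
*Under (4),*
$$R_\epsilon\ge c_{\beta,p}\,\epsilon^\kappa L^{1-\kappa}.$$

The proof is in Sections 3.1 and 3.2.

**Remark 1.** The numbers $I_1,\dots,I_5$, $C_{\beta,p}$ and $c_{\beta,p}$ are those in (8)–(10) and (13)–(16) of Klemelä (n.d.). Our $\delta_1$ is his $h/b$, and $K_{T,\delta_1}$ is his $K_{\beta,h}$. We have corrected three slips in his formulation.

- His condition (11) has $r/p+d/2$ in place of $r+d/2$. The first Beta argument in $I_1$ is $p'(\beta-r-d/2)/s$, so his upper constant and his kernel are undefined unless $\beta>r+d/2$. Our proof of the lower bound needs only $\beta>d/2$ and the finiteness of $I_3,I_4,I_5$.
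- His kernel has the factor $i^r$ where (2) has $(-i)^r$. With the pairing in (1), that kernel would recover $(-1)^rf^{(\alpha)}(0)$.
- His $S_1=[-1,1]$ must be read as $\{-1,1\}$.

Conditions (3) and (4) are among his conditions (11) and (17). Thus we cover every case in which his statement is defined.

### 2.3 The exact solution when $p\ge1$

**The exact constant.** Put
$$\theta=\frac\kappa2+\frac{1-\kappa}{p'},\qquad D=2\gamma+2r+d,\qquad N=\frac{(2\pi)^{d(1-1/\theta)}\mu_{1/\theta}}{D}\,B\left(\frac{\kappa}{2\theta},\frac{2-\kappa}{2\theta}\right),$$
$$A_{\beta,p}=\kappa^{-\kappa/2}(1-\kappa)^{-(1-\kappa)/p}N^\theta .$$

**Kernel function.** On $\Omega=\{\omega:\omega_1\cdots\omega_d\ne0\}$, which has full measure, define $w>0$ by
$$w(\omega)^p=(2\pi)^{d(2-p)}|\omega^\alpha|^{p-2}\|\omega\|^{q+2(p-1)\gamma}. \tag{5}$$
For $p>1$ let $m_*(\omega)$ be the unique root in $(0,1)$ of
$$1-m_*=w^pm_*^{p-1}. \tag{6}$$
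For $p=1$ let $m_*=(1-w)_+$. The bandwidth is
$$\delta_*=\left(\frac{\epsilon\,((1-\kappa)N)^{1/p}}{L\,(\kappa N)^{1/2}}\right)^{1/(\beta+\gamma)}.$$

**The result.**

**Theorem 2.** *Let $p\ge1$, $\beta>r+d/2$ and $\epsilon,L>0$. Then*
$$R_\epsilon=e(K_{m_*,\delta_*})=A_{\beta,p}\,\epsilon^\kappa L^{1-\kappa}.$$

The proof is in Section 3.3. It is not needed for Theorem 1.

**Remark 2.** Klemelä's Theorem 2 concerns $p=1$, with either $r=0$, or $d=1$ and $r$ even. In these cases $\theta=\kappa/2$ and $w=(2\pi)^d\|\omega\|^a$, where $a=q-r$. Since $B(1,y)=1/y$ and $\kappa=2a/(D+2a)$,
$$\kappa N=(2\pi)^{2d-2d/\kappa}I,\qquad I=\frac{2\mu(S_d)\,a^2}{(2\pi)^dD(D+a)(D+2a)},$$
and $I$ is the constant in his (25). Therefore
$$A_{\beta,1}=\left(\frac{I^{1/2}}\kappa\right)^\kappa\left(\frac{(2\pi)^{-d}}{1-\kappa}\right)^{1-\kappa},$$
$$m_*(\delta_*\omega)=(1-\|\delta\omega\|^a)_+,\qquad \delta^{\beta+\gamma}=\frac{(1-\kappa)\,\epsilon\,(2\pi)^dI^{1/2}}{\kappa L}.$$
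These are his constant and the multiplier of his kernel.

## 3 Proofs

### 3.1 A chain of inequalities

Define a measure on $\Omega$ by
$$d\nu=(2\pi)^{-d}|\omega^\alpha|^2\|\omega\|^{2\gamma}d\omega,$$
and write $\|\cdot\|_{k,\nu}$ for the norm of $L_k(\nu)$. Represent $f$ by the function $u_f$ for which
$$\widehat f(\omega)=(2\pi)^{-d}(-i\omega)^\alpha\|\omega\|^{2\gamma}u_f(\omega).$$
With $w$ as in (5), the definitions and Plancherel's formula give
$$f^{(\alpha)}(0)=\int u_f\,d\nu,\qquad \int K_{m,1}R_\gamma g=\int m\,u_g\,d\nu,$$
$$\|R_\gamma f\|_2=\|u_f\|_{2,\nu},\qquad \rho_{\beta,p}(f)=\|wu_f\|_{p,\nu}.$$

**Lemma 3.** *Let $u\ge0$ and $0\le m\le1$ be even continuous functions on $\Omega$. Put*
$$X=\|m\|_{2,\nu},\qquad Y=\|(1-m)/w\|_{p',\nu},\qquad \delta^{\beta+\gamma}=\frac{(1-\kappa)\,\epsilon X}{\kappa\,LY}. \tag{7}$$
*Then*
$$\frac{\int u\,d\nu}{\|u\|_{2,\nu}^{\kappa}\|wu\|_{p,\nu}^{1-\kappa}}\ \le\ \frac{R_\epsilon}{\epsilon^\kappa L^{1-\kappa}}\ \le\ \frac{e(K_{m,\delta})}{\epsilon^\kappa L^{1-\kappa}}\ \le\ \left(\frac X\kappa\right)^{\kappa}\left(\frac Y{1-\kappa}\right)^{1-\kappa}. \tag{8}$$
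*The first inequality holds whenever its two norms are finite and positive. The other two hold whenever $X$ and $Y$ are finite and positive.*

*Proof.* For $t,\tau>0$ replace $f$, $g$ and $K$ by
$$t\tau^rf(\cdot/\tau),\qquad t\tau^rg(\cdot/\tau),\qquad \tau^{-\gamma-r-d}K(\cdot/\tau).$$
This multiplies the difference in (1) by $t$. It maps the pairs admissible for $(\epsilon,L)$ bijectively onto those admissible for
$$(t\tau^{\gamma+r+d/2}\epsilon,\ t\tau^{r+d/2-\beta}L).$$
Hence $\epsilon^\kappa L^{1-\kappa}$ is also multiplied by $t$. The bandwidth in (7) becomes $\tau\delta$, and $K_{m,\delta}$ becomes $K_{m,\tau\delta}$. Since $\beta+\gamma>0$, any $(\epsilon,L)$ can be moved to any other. So the two middle terms of (8) do not depend on $(\epsilon,L)$, and we may choose this pair separately for each inequality.

**Upper bound.** Choose $\epsilon=\kappa/X$ and $L=(1-\kappa)/Y$. Then $\delta=1$, and the last inequality in (8) says that $e(K_{m,1})\le1$. For admissible $(f,g)$, Hölder's inequality gives
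$$\left|\int m(u_g-u_f)\,d\nu-\int(1-m)u_f\,d\nu\right|\le X\epsilon+YL=\kappa+(1-\kappa)=1,$$
as required. The middle inequality holds because $\|K_{m,1}\|_2=X<\infty$.

**Lower bound.** Choose $\epsilon=\|u\|_{2,\nu}$ and $L=\|wu\|_{p,\nu}$. The first inequality in (8) then says that $R_\epsilon\ge\int u\,d\nu$. Let $v\in C_c^\infty(\Omega)$ be even, with $0\le v\le u$. Then $v=u_f$ for a real Schwartz function $f$. The pair $(f,0)$ is admissible, and on it every kernel has error $\int v\,d\nu$. Since $u$ is continuous, the supremum of these integrals over $v$ is $\int u\,d\nu$. □

### 3.2 Proof of Theorem 1

We substitute
$$m=T,\qquad u=\big((2\pi)^{-d}\|\omega\|^\gamma\big)^{p'-2}\,T^{p'-1}$$
into Lemma 3. Polar coordinates and the change of variable $x=1/(1+t^s)$ give
$$\int|\omega^\alpha|^k\|\omega\|^lT^j\,d\omega=\mu_k\int_0^\infty\frac{t^{kr+l+d-1}}{(1+t^s)^j}\,dt=M(k,l,j). \tag{9}$$
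We have $1-T=\|\omega\|^sT$ and $p+p'=pp'$, and by (5),
$$w^p\,d\nu=(2\pi)^{d(1-p)}|\omega^\alpha|^p\|\omega\|^{q+2p\gamma}d\omega,\qquad w^{-p'}d\nu=(2\pi)^{d(1-p')}|\omega^\alpha|^{p'}\|\omega\|^{q(1-p')}d\omega .$$
So every integral in (8) is of the form (9), and reading off the exponents gives
$$Y^{p'}=I_1,\qquad X^2=I_2,\qquad \|wu\|_{p,\nu}^p=I_3,\qquad \|u\|_{2,\nu}^2=I_4,\qquad \int u\,d\nu=I_5 .$$
The first two are finite under (3), and the last three under (4). Thus $\delta=\delta_1$, and the two ends of (8) are $c_{\beta,p}$ and $C_{\beta,p}$. □

### 3.3 Proof of Theorem 2

We substitute $u=m=m_*$ into Lemma 3. For every $p\ge1$ and $0<x<1$, the definition of $m_*$ gives
$$m>x\iff w^p<(1-x)x^{1-p},\qquad\text{and}\qquad (wm)^p=m-m^2 . \tag{10}$$

**Level sets.** The measure $\nu$ is homogeneous of degree $D=2(1-\kappa)(\beta+\gamma)$. The function $w^p$ is homogeneous of degree
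$$p(\beta-r-d/2)+(p-1)D=2p\theta(\beta+\gamma).$$
The ratio of the two degrees, $\lambda=(1-\kappa)/(p\theta)$, satisfies
$$1-(p-1)\lambda=\frac\kappa{2\theta},\qquad 1+\lambda=\frac{2-\kappa}{2\theta},\qquad 2-(p-2)\lambda=\frac1\theta .$$
In polar coordinates,
$$\nu\{w^p<z\}=\frac{(2\pi)^{-d}}{D}\int_{S_d}|\xi^\alpha|^2\left(\frac{z}{w(\xi)^p}\right)^{\lambda}d\mu(\xi)=\frac{(2\pi)^{d(1-1/\theta)}\mu_{1/\theta}}{D}\,z^\lambda .$$
Put $z=(1-x)x^{1-p}$. By (10), the function $x\mapsto\nu\{m>x\}$ is $N$ times the Beta density with parameters $\kappa/(2\theta)$ and $(2-\kappa)/(2\theta)$. This density has mean $\kappa/2$. Hence
$$\int m\,d\nu=\int_0^1\nu\{m>x\}\,dx=N,\qquad X^2=\int_0^12x\,\nu\{m>x\}\,dx=\kappa N .$$

**The two ends of the chain.** The second part of (10) now gives $\|wm\|_{p,\nu}^p=(1-\kappa)N$. Moreover
$$Y=((1-\kappa)N)^{1/p'}.$$
For $p>1$ this holds because $(1-m)/w=(wm)^{p-1}$ by (6). For $p=1$ it holds because $(1-m)/w=\min\{1,1/w\}$ has essential supremum $1$.

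With these values $\delta=\delta_*$, and both ends of (8) equal $\kappa^{-\kappa/2}(1-\kappa)^{-(1-\kappa)/p}N^\theta=A_{\beta,p}$. □

## 4 Discussion

Klemelä's proof is already elementary, and we use the same basic inequalities. The simplification consists in the steps that are no longer needed.

- His upper bound carries a bandwidth through the bias and noise estimates and then balances the two terms. Here the bandwidth is $1$ and the two terms are $\kappa$ and $1-\kappa$.
- His lower bound carries an amplitude and a scale through three integrals, solves two equations for them, and substitutes the solution back. Here both constraints hold by the choice of $(\epsilon,L)$.
- His case $p=1$ needs a new bias estimate, new integrals, and a calculation showing that the two bounds agree. Here it is covered by the same lemma, for all dimensions and all derivatives.

The five Beta integrals remain because they appear in the statement of Theorem 1.

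Osipenko (2024) treats a more general problem, the recovery of operators. His route to the constant in Theorem 2 passes through a Kuhn–Tucker condition, the determination of the Lagrange multipliers, and separate arguments for the endpoint exponents. For the present functional, the level set formula (10) replaces these steps, and one Beta density supplies all four quantities in (8).

We have not reproved the statistical applications in Klemelä's paper, which need further arguments beyond optimal recovery.

## References

Barza, S., Burenkov, V., Pečarić, J. and Persson, L.-E. (1998), 'Sharp multidimensional multiplicative inequalities for weighted $L_p$ spaces with homogeneous weights', *Math. Inequal. Appl.* **1**, 53–67.

Donoho, D. L. and Low, M. G. (1992), 'Renormalization exponents and optimal pointwise rates of convergence', *Ann. Statist.* **20**, 944–970.

Klemelä, J. (n.d.), 'Optimal recovery and statistical estimation in $L_p$ Sobolev classes', manuscript, Institut für Angewandte Mathematik, Universität Heidelberg.

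Klemelä, J. and Tsybakov, A. B. (2004), 'Exact constants for pointwise adaptive estimation under the Riesz transform', *Probab. Theory Relat. Fields* **129**, 441–467.

Levin, V. I. (1948), 'Exact constants in inequalities of the Carlson type', *Dokl. Akad. Nauk SSSR* **59**, 635–638.

Micchelli, C. A. and Rivlin, T. J. (1977), A survey of optimal recovery, *in* 'Optimal Estimation in Approximation Theory', Plenum, New York, pp. 1–54.

Osipenko, K. Yu. (2016), 'Optimal recovery of operators and multidimensional Carlson type inequalities', *J. Complexity* **32**, 53–73.

Osipenko, K. Yu. (2024), 'Optimal recovery and generalized Carlson inequality for weights with symmetry properties', *J. Complexity* **81**, 101807. Theorem numbers refer to arXiv:2303.10355.

Pagliarin, F. and Simonov, N. (2026), 'From weighted Carlson–Levin inequalities to weighted Gagliardo–Nirenberg inequalities', arXiv:2608.22986.

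Taikov, L. V. (1969), 'Kolmogorov type inequalities and the best formulas of numerical differentiation', *Math. Notes* **4**, 233–238.
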